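\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt,topsep=3pt}
\setlist[itemize]{itemsep=2pt,topsep=3pt}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\fF}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\setntn}[2]{\{ #1 : #2 \}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
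\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Geometric Convergence without Contractivity:\\
Policy Iteration in Concave Semialgebraic\\ Dynamic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    When contractivity is replaced by global stability of the policy
    operators, value function iteration can become sublinear.  We show that
    Howard policy iteration, whenever it is well defined, still converges
    geometrically, provided that value functions are nonnegative vectors in
    $\RR^n$, the policy operators are concave (for example, affine), and the
    Bellman operator is semialgebraic or, more generally, definable in a
    polynomially bounded o-minimal structure.  If the Bellman operator is
    described by $D \geq \max\{n,2\}$ polynomials of degree at most $D$, then,
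    whatever their coefficients, the error eventually shrinks by the factor
    $1 - D^{-O(n)}$ per step.  This is optimal up to the constant in the
    exponent.  The relative Bellman residual reaches $\epsilon$ within
    $D^{O(n)} \log(2/\epsilon)$ steps.  For finite-state Markov decision
    processes with compact action sets, continuous semialgebraic primitives
    of bounded dimension and complexity, and discount factor $\beta$, we show
    that $O(\log \frac{2}{1-\beta} + \log\log \frac1\epsilon)$ steps give
    relative error $\epsilon$.  Concavity, polynomial boundedness and finite
    dimension cannot be dropped.
\end{abstract}

\section{Introduction}\label{s:intro}

Contraction arguments do two jobs in dynamic programming.  They establish
optimality, and they tell us how fast the algorithms converge.
\cite{peng2026} show that the first job can be done by a much weaker
condition, global stability of the policy operators (see also
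\cite{bertsekas2017}).  Under this condition and some order-theoretic side
conditions, optimal policies exist, and value function iteration (VFI),
optimistic policy iteration (OPI) and Howard policy iteration (HPI) all
converge.  No rate is attached to these results.  For the first two algorithms
the geometric rate really is lost: in one of the simplest undiscounted stopping
problems, their error after $k$ steps is of order $1/k$.

The situation for HPI is less clear.  The usual convergence proof, which is
also the one in \cite{peng2026}, bounds the iterates of HPI by those of VFI,
so it cannot show that HPI is faster.  The other standard approach views HPI
as Newton's method \citep{puterman1979,santos2004}.  It gives fast local
convergence, but only when the linearized Bellman equation is nonsingular,
and it is contractivity that normally supplies nonsingularity.  In discounted
models, the bounds from both approaches deteriorate as the discount factor
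tends to one.

In this paper we show that, for a large class of models, HPI converges
geometrically with neither contractivity nor nonsingularity.  We consider
globally stable dynamic programs in which value functions are nonnegative
vectors in $\RR^n$ and policy operators are concave.  Affine policy operators,
and hence expected cost criteria, are included.  We assume that the Bellman
operator is semialgebraic, which is the case when action sets, costs and
transition probabilities are specified by polynomial equations and
inequalities.  More generally, it can be definable in any polynomially bounded
o-minimal structure, which allows real powers and analytic functions on
compact boxes.  Greedy policies are needed only along the path of the
algorithm, and an optimal policy need not exist.

Our main result (Theorem~\ref{t:main}) states that the error of HPI eventually
shrinks at every state by a factor $1 - 1/C$ per step.  It also states that,
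from the first step onward, the smallest Bellman residual seen so far obeys a
bound that halves every $C$ steps.  In the semialgebraic case, $C$ depends
only on $n$ and on the number and degrees of the polynomials that describe the
Bellman operator.  It does not depend on their coefficients, and hence not on
discount factors or termination probabilities.  When number and degrees are at
most $D \geq 4n$, the best possible $C$ lies between $D^n/2$ and $D^{O(n)}$.
The date at which the error itself starts to fall geometrically does depend on
the coefficients.  We give two bounds on the error that account for this
delay, one for continuous Bellman operators with integer coefficients
(Theorem~\ref{t:bits}) and one for strictly positive costs
(Theorem~\ref{t:pos}).

The argument has two parts.  The first uses order and concavity.  It shows
that HPI, started at $v$, moves down at least as far as one can move up from
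$v$ without more than doubling either $v$ or its Bellman residual.  So if HPI
could be slow at every level in a long range of values, then some coordinate
of the value or the residual would grow exponentially across that range.  The
second part shows that algebraic functions of bounded degree cannot grow in
this way.  The device of selecting one slow point at each level comes from
work on the {\L}ojasiewicz gradient inequality
\citep{kurdyka1998,dacunto2005}, and the resulting estimate is a relative of
the quantitative Sard theorem of \cite{yomdin1983}.

The closest earlier result is due to \cite{esparza2010}, who prove that
Newton's method converges linearly for fixed point equations given by
polynomials with nonnegative coefficients, even when the Jacobian is singular
at the solution.  Bounds in terms of bit size, and versions with minima and
maxima over finitely many such polynomials, appear in \cite{esparza2008},
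\cite{stewart2015} and \cite{etessami2020}.  Linear convergence at singular
solutions is also known under conditions on second derivatives
\citep{reddien1978} and for a class of Riccati equations \citep{guo1998}.
These results depend on the special form of the equation.  They do not cover
Bellman operators obtained by minimizing over a continuum of actions, which
are typically neither polynomial nor smooth.  In the o-minimal setting,
\cite{bolte2009} obtain fast local convergence of Newton's method at
nonsingular solutions, and \cite{bolte2015} study the long run values of
stochastic games.

A separate literature counts the steps of HPI when actions are finite in
number.  For discount factor $\beta$, the general polynomial bounds grow at
least linearly in $1/(1-\beta)$ \citep{ye2011,hansen2013,scherrer2016}, while
better bounds are known for special graph structures \citep{madani2002}.
Without a restriction on discounting, no polynomial bound holds
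\citep{fearnley2010,zhong2026}.

We give three applications.  The first is undiscounted optimal stopping with
finitely many regimes and piecewise polynomial distributions of exit costs,
where flow costs are allowed to vanish.  The second is discounted finite-state
Markov decision processes with semialgebraic primitives.  There the classical
bound of order $(1-\beta)^{-1} \log(1/\epsilon)$ on the number of steps
improves to order $\log(2/(1-\beta)) + \log\log(1/\epsilon)$, with a constant
that depends on dimension and complexity.  The third recovers linear
convergence in the setting of \cite{esparza2010}.

Section~\ref{s:prel} fixes the setting.  The convergence results are in
Section~\ref{s:cr}, the applications are in Section~\ref{s:a}, and
Section~\ref{s:con} lists open questions.  Counterexamples and two technical
lemmas are placed in the appendix.

\section{Preliminaries}\label{s:prel}

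We first record the facts from real geometry that we need, and then describe
the dynamic programs and the algorithm under study.

\subsection{Mathematical Preliminaries}

Let $\Xsf = \{1, \ldots, n\}$.  Vectors in $\RR^n$ are treated as functions on
$\Xsf$ and ordered pointwise.  We write $\|\cdot\|$ for the supremum norm,
$\1$ for the vector of ones, and $|A|$ for the Lebesgue measure of $A \subset
\RR$.  Single points count as intervals, $\log$ has base two, and constants
hidden by $O(\cdot)$ in exponents are absolute.

A subset of $\RR^m$ is \emph{semialgebraic} if membership in it is determined
by the signs of finitely many real polynomials.  It has \emph{complexity at
most $D$} if $D$ polynomials of degree at most $D$ suffice.  We always take $D
\geq 2$.  The same terms apply to a function through its graph.  A subset of
$\RR$ of complexity at most $D$ has at most $2D^2 + 1$ connected components.
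We use effective quantifier elimination in the following form
\citep[Theorem~14.16]{basu2006}.
\begin{enumerate}
    \item[(S)] If $S \subset \RR^{l+m}$ has complexity at most $D$, where $l,
        m \geq 1$, then its projection to $\RR^l$ has complexity at most
        $D^{O(lm)}$.  If the polynomials describing $S$ have integer
        coefficients of at most $L$ bits, then those describing the
        projection can be given integer coefficients of at most $L D^{O(lm)}$
        bits.
\end{enumerate}
In particular, a first-order formula of bounded length, in a bounded number of
real variables, raises complexity only polynomially.

An \emph{o-minimal structure} is a class of subsets of the spaces $\RR^m$,
called \emph{definable} sets, that contains the semialgebraic sets, is closed
under Boolean operations, products and projections, and whose members in $\RR$
are finite unions of intervals.  Any set described by a first-order formula
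involving definable sets is definable.  The structure is \emph{polynomially
bounded} if each definable $f \colon \RR \to \RR$ satisfies $|f(t)| \leq t^N$
for some $N$ and all large $t$.  The semialgebraic sets are one example.  A
larger one is generated by the real powers and the restrictions of analytic
functions to compact boxes \citep{miller1994a}.  From now on we fix a
polynomially bounded o-minimal structure.

A \emph{definable family} is the collection of fibers $\setntn{y}{(p,y) \in
S}$ of one definable set $S$.  For instance, the subsets of $\RR^m$ of
complexity at most $D$ form a definable family, with the coefficients among
the parameters $p$.  We need three facts.  The first two can be found in
Chapters~3 and~6 of \cite{dries1998}.  The third is the piecewise uniform
asymptotics theorem of \cite{miller1994a}; see also \cite{dries1996}.
\begin{enumerate}
    \item[(O1)] In a definable family of subsets of $\RR$, the number of
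        components is bounded.  In a definable family of real functions of
        one variable, each domain splits into a bounded number of intervals
        on which the function is monotone.
    \item[(O2)] A point can be chosen from each nonempty fiber of a definable
        set as a definable function of the parameter.
    \item[(O3)] Let $A \subset \RR$ and let $g \colon A \times \RR \to \RR$
        be definable.  Suppose that, for each $s \in A$, we have $g(s,t) > 0$
        for all large $t$.  Then there are finitely many definable power
        functions $t \mapsto t^{a_i}$ such that, for each $s \in A$, one of
        the ratios $g(s,t)/t^{a_i}$ has a limit in $(0,\infty)$ as $t \to
        \infty$.
\end{enumerate}

\subsection{Abstract Dynamic Programs}

We use the framework of \cite{sargent2025} and \cite{peng2026}, with a value
space of the form
\begin{equation}\label{eq:V}
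    V = \setntn{v \in \RR^n}{0 \leq v \leq b},
    \qquad \text{where } b \in (0, \infty]^n.
\end{equation}
The leading case is $V = \RR^n_+$.  An \emph{abstract dynamic program} (ADP)
consists of $V$ and a nonempty family $\TT = \setntn{T_\sigma}{\sigma \in
\Sigma}$ of order preserving self-maps on $V$, called \emph{policy operators}.
The ADP is
\begin{itemize}
    \item \emph{globally stable} if each $T_\sigma$ has a fixed point
        $v_\sigma$ with $T_\sigma^k v \to v_\sigma$ for all $v \in V$, and
    \item \emph{concave} if $T_\sigma(\lambda u + (1-\lambda) w) \geq \lambda
        T_\sigma u + (1-\lambda) T_\sigma w$ for all $\sigma \in \Sigma$, all
        $\lambda \in [0,1]$ and all $u, w \in V$ with $w \leq u$.
\end{itemize}
Concavity is thus required only along ordered segments.  Costs are minimized.
The \emph{value function}, the \emph{Bellman operator} and the \emph{Bellman
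residual} are
\begin{equation*}
    v^* := \inf_\sigma v_\sigma,
    \qquad
    Tv := \inf_\sigma T_\sigma v
    \qquad \text{and} \qquad
    Rv := v - Tv,
\end{equation*}
with infima taken pointwise.  A policy $\sigma$ is \emph{$v$-greedy} if
$T_\sigma v = Tv$, and the ADP is \emph{regular} if every $v \in V$ has a
greedy policy.  We set $V_D := \setntn{v \in V}{Rv \geq 0}$.

The operator $T$ is order preserving, and it inherits concavity from the
policy operators.  For a concave ADP we therefore have
\begin{equation}\label{eq:sub}
    T(\lambda u) \geq \lambda Tu + (1-\lambda) T0 \geq \lambda Tu
    \qquad (u \in V, \; 0 \leq \lambda \leq 1).
\end{equation}
For a globally stable ADP, iterating and passing to the limit gives
\begin{equation}\label{eq:os}
    w \leq T_\sigma w \implies w \leq v_\sigma
    \qquad \text{and} \qquad
    T_\sigma w \leq w \implies v_\sigma \leq w,
\end{equation}
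as in Lemma~2.2 of \cite{peng2026}.  In particular, $w \leq Tw$ implies $w
\leq v^*$.

\begin{definition}
    A \emph{tame family} is a collection of globally stable, concave ADPs of
    the same dimension $n$ whose Bellman operators all belong to one definable
    family.  For $D \geq \max\{n, 2\}$, we write $\fF(n,D)$ for the tame
    family of all globally stable, concave ADPs of dimension $n$ whose Bellman
    operator has complexity at most $D$.
\end{definition}

A single globally stable, concave ADP with definable $T$ is a tame family.
Nothing is assumed about definability of $\Sigma$ or of the individual policy
operators.

\subsection{Howard Policy Iteration}

Given a globally stable ADP, we call $(v_k)_{k \geq 0}$ a \emph{Howard
sequence} if $v_0 \in V_D$ and, for each $k$, we have $v_{k+1} = v_\sigma$ for
some $v_k$-greedy policy $\sigma$.  Ties can be broken in any way.  Since $T
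v_\sigma \leq T_\sigma v_\sigma = v_\sigma$, the lifetime cost of any policy
lies in $V_D$.  Regularity guarantees that Howard sequences exist from every
point of $V_D$, but we do not assume it.  The next lemma adapts an argument
from \cite{peng2026}.

\begin{lemma}\label{l:how}
    Every Howard sequence satisfies $v^* \leq v_{k+1} \leq T v_k \leq v_k$
    for all $k$, and $v_k \to v^*$.
\end{lemma}

\begin{proof}
    Each $v_k$ lies in $V_D$.  If $\sigma$ is $v_k$-greedy, then
    $T_\sigma(Tv_k) \leq T_\sigma v_k = Tv_k$, so $v_\sigma \leq Tv_k$ by
    \eqref{eq:os}.  This proves the inequalities.  By induction, $v_k \leq
    T^k v_0 \leq T_\tau^k v_0$ for every $\tau \in \Sigma$.  Hence $\lim_k v_k
    \leq v_\tau$ for every $\tau$, and the limit is $v^*$.
\end{proof}

\section{Convergence Results}\label{s:cr}

This section contains the main results.  All ADPs in it are globally stable
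and concave.

\subsection{A Lower Bound on the Howard Step}

For $v \in V_D$ we set
\begin{equation*}
    U(v) := \setntn{u \in V}{u \leq 2v \text{ and } Ru \leq 2Rv}.
\end{equation*}
The first lemma says that a Howard step from $v$ lands below the reflection
through $v$ of every point of $U(v)$.

\begin{lemma}\label{l:ext}
    If $v \in V_D$ and $\sigma$ is $v$-greedy, then $v_\sigma \leq 2v - u$
    for all $u \in U(v)$.
\end{lemma}

\begin{proof}
    Fix $u \in U(v)$.  Since $T$ is order preserving, $R(u \vee v)$ is at most
    $Ru$ at states where $u \geq v$, and at most $Rv \leq 2Rv$ at the other
    states.  Hence $u \vee v \in U(v)$, and it suffices to treat the case $v
    \leq u \leq 2v$.  In this case $w := 2v - u$ satisfies $0 \leq w \leq v
    \leq u$, and $v$ is the midpoint of $w$ and $u$.  By concavity,
    \begin{equation*}
        T_\sigma w
        \leq 2 T_\sigma v - T_\sigma u
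        \leq 2Tv - Tu
        = w - (2Rv - Ru)
        \leq w.
    \end{equation*}
    Now \eqref{eq:os} gives $v_\sigma \leq w$.
\end{proof}

If the Howard step is short at some state, then no element of $U(v)$ lies far
above $v$ at that state.  It will be useful to certify this with a single
vector.  We call $w \in V$ a \emph{barrier} for $v \in V_D$ if, for each $x
\in \Xsf$,
\begin{equation*}
    w(x) \geq \min\{2v(x), b(x)\}
    \qquad \text{or} \qquad
    (Rw)(x) > 2(Rv)(x).
\end{equation*}

\begin{lemma}\label{l:bar}
    Let $v \in V_D$.
    \begin{enumerate}
        \item If $u \in U(v)$ and $w$ is a barrier for $v$, then $u \leq w$.
        \item Some element of $U(v)$ is a limit of barriers $w \geq v$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    For (i) we use the scaling argument that is standard for concave
    operators.  Suppose that $u \leq w$ fails, and let $\lambda < 1$ be the
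    minimum of $w(x)/u(x)$ over states with $u(x) > 0$.  Then $\lambda u \leq
    w$ and, at a minimizing state $x$,
    \begin{equation*}
        w(x) = \lambda u(x) < u(x) \leq \min\{2v(x), b(x)\}.
    \end{equation*}
    By \eqref{eq:sub} we have $Tw \geq \lambda Tu$, so $(Rw)(x) \leq \lambda
    (Ru)(x) \leq 2(Rv)(x)$.  Both barrier conditions fail at $x$, which is a
    contradiction.

    For (ii), let $I$ be the order interval $[v, 2v \wedge b]$.  For $\eta >
    0$, the map
    \begin{equation*}
        w \mapsto 2v \wedge b \wedge (Tw + 2Rv + \eta \1)
    \end{equation*}
    is order preserving.  It sends $I$ to itself because $Tv + 2Rv \geq v$.
    By Tarski's theorem it has a fixed point $w_\eta$, and any such fixed
    point is a barrier.  Let $\eta \to 0$ along a sequence for which $w_\eta$
    converges to some $u \in I$.  All elements of $I$ vanish at the same
    states.  Hence, for each $\lambda \in (0,1)$, we eventually have $\lambda
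    w_\eta \leq u$, and then $\lambda T w_\eta \leq Tu$ by \eqref{eq:sub}.
    Thus $\limsup T w_\eta \leq Tu$.  Passing to the limit in $w_\eta \leq
    Tw_\eta + 2Rv + \eta\1$ gives $Ru \leq 2Rv$, so $u \in U(v)$.
\end{proof}

\subsection{Slow Levels}

Fix $x \in \Xsf$ and $\delta > 0$, and define a subset of $\RR^{4n}$ by
\begin{equation*}
    Z_x(\delta) :=
    \setntn{(v, Rv, w, Rw)}
    {v \in V_D, \; w \text{ is a barrier for } v, \; w(x) < v(x) + \delta}.
\end{equation*}
We call $v(x)$ the \emph{level} of such a point.  Let $B_x(\delta) \subset
\RR$ be the set of levels that occur.  This set increases with $\delta$.  By
Lemmas~\ref{l:ext} and~\ref{l:bar}(ii), every Howard sequence obeys
\begin{equation}\label{eq:slow}
    v_k(x) - v_{k+1}(x) < \delta
    \quad \implies \quad
    v_k(x) \in B_x(\delta).
\end{equation}
So $B_x(\delta)$ contains every level at which HPI can be slow at state $x$.
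The key estimate is that there are few such levels.

\begin{proposition}\label{p:sard}
    For each tame family there is a $C_0 \in \NN$ such that, for every member
    of the family, every $x \in \Xsf$ and every $\delta > 0$, the set
    $B_x(\delta)$ has at most $C_0$ components and
    \begin{equation*}
        |B_x(\delta)| \leq C_0 \, \delta.
    \end{equation*}
    For $\fF(n,D)$ we can take $C_0 = D^{O(n)}$.
\end{proposition}

\begin{proof}
    For a real function $f$ on a subset of $\RR$, let
    \begin{equation}\label{eq:G}
        G(f, \delta) :=
        \setntn{s}{f \text{ is defined at } s \text{ and } s + \delta,
        \text{ and } f(s + \delta) > 2f(s) \geq 0}.
    \end{equation}
    Lemma~\ref{l:growth} in the appendix shows that $|G(f,\delta)| \leq
    N\delta$, where $N$ is uniform over any definable family and is
    polynomial in the complexity of $f$ in the semialgebraic case.

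    Let $A \subset B_x(\delta)$ be a union of $M$ intervals.  Suppose that
    $f_1, \ldots, f_{4n}$ are definable functions on $A$ such that, for almost
    every $s \in A$, the vector $(f_i(s))_i$ is a point $(v_s, Rv_s, w_s,
    Rw_s)$ of $Z_x(\delta)$ with level $s$.  If this holds at both $s$ and $s
    + \delta$, then
    \begin{equation*}
        v_{s+\delta}(x) = s + \delta > w_s(x).
    \end{equation*}
    By Lemma~\ref{l:bar}(i), $v_{s+\delta}$ is not in $U(v_s)$.  Hence one of
    the $2n$ nonnegative coordinates of $(v_s, Rv_s)$ more than doubles
    between $s$ and $s + \delta$, so $s \in G(f_i, \delta)$ for some $i \leq
    2n$.  The points $s \in A$ with $s + \delta \notin A$ have measure at most
    $M\delta$.  Therefore
    \begin{equation}\label{eq:meas}
        |A| \leq M \delta + \sum_{i=1}^{2n} |G(f_i, \delta)|.
    \end{equation}

    In a tame family, the sets $Z_x(\delta)$ and $B_x(\delta)$ belong to
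    definable families.  Hence (O1) bounds the number of components of $A :=
    B_x(\delta)$, and (O2) provides functions $f_i$ that belong to a definable
    family.  The first claim follows from \eqref{eq:meas}.

    For $\fF(n,D)$, the set $Z_x(\delta)$ is described by two copies of the
    graph of $R$ and $O(n)$ linear inequalities, so it has complexity $O(D)$.
    By (S), $B_x(\delta)$ has $D^{O(n)}$ components.  For $j \in \NN$, let
    $K_j$ consist of the points of $Z_x(\delta)$ that have norm at most $j$
    and at which each describing polynomial either vanishes or has absolute
    value at least $1/j$.  The sets $K_j$ are compact, have complexity $O(D)$,
    and increase to $Z_x(\delta)$.  The set $A_j$ of levels of $K_j$ has
    $D^{O(n)}$ components, and Lemma~\ref{l:select} in the appendix provides
    functions $f_i$ on $A_j$ of complexity $D^{O(n)}$.  By \eqref{eq:meas},
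    $|A_j| \leq D^{O(n)} \delta$ uniformly in $j$.  Letting $j \to \infty$
    completes the proof.
\end{proof}

\subsection{Geometric Convergence}

We can now state the main theorem.

\begin{theorem}\label{t:main}
    For each tame family there is a $C \in \NN$ such that every Howard
    sequence of every member of the family has the following properties.
    \begin{enumerate}
        \item For all sufficiently large $k$,
            \begin{equation*}
                0 \leq v_{k+1} - v^* \leq (1 - 1/C)(v_k - v^*).
            \end{equation*}
        \item For each $\delta > 0$, at most $C$ indices $k$ satisfy $\delta
            \leq \|v_k - v_{k+1}\| \leq 2\delta$.
        \item For all $k \geq 0$,
            \begin{equation*}
                \min_{0 \leq i \leq k} \|v_i - Tv_i\|
                \leq 2^{-\lfloor k/C \rfloor} \, \|v_0 - v^*\|.
            \end{equation*}
    \end{enumerate}
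    For $\fF(n,D)$ we can take $C = D^{O(n)}$.
\end{theorem}

\begin{proof}
    Take $C_0$ from Proposition~\ref{p:sard} and set $C := 4nC_0$.

    Regarding (i), fix $x \in \Xsf$ and let $t_k := v_k(x) - v^*(x)$, which
    decreases to zero by Lemma~\ref{l:how}.  We can assume that $t_k > 0$ for
    all $k$, since otherwise the claim at $x$ is trivial.  For $t > 0$, let
    \begin{equation*}
        \phi(t) := \inf \setntn{\delta > 0}{v^*(x) + t \in B_x(\delta)}
    \end{equation*}
    whenever this set is nonempty.  The function $\phi$ is definable, and
    \eqref{eq:slow} gives
    \begin{equation}\label{eq:phi}
        0 \leq \phi(t_k) \leq t_k - t_{k+1}.
    \end{equation}
    The domain of $\phi$ accumulates at zero, so, by (O1), $\phi$ is defined
    and monotone on some interval $(0, \bar t)$.  It is nondecreasing there,
    because $\phi \geq 0$ and $\phi(t_k) \to 0$.  So, if $0 < t < \bar t$ and
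    $\delta > \phi(t)$, then $B_x(\delta)$ contains $v^*(x) + (0,t]$, and
    Proposition~\ref{p:sard} gives $t \leq C_0 \delta$.  Hence $\phi(t) \geq
    t/C_0$ on $(0, \bar t)$.  Together with \eqref{eq:phi}, this yields
    $t_{k+1} \leq (1 - 1/C_0) t_k$ once $t_k < \bar t$.  As $\Xsf$ is finite,
    (i) follows.

    Regarding (ii), each index $k$ in question has a state $x$ with $\delta
    \leq v_k(x) - v_{k+1}(x) \leq 2\delta$.  Consider the indices that share a
    given $x$.  Their levels $v_k(x)$ lie in $B_x(3\delta)$ by
    \eqref{eq:slow}, and they are at least $\delta$ apart because the sequence
    is decreasing.  A union of $C_0$ intervals of total length at most $3C_0
    \delta$ contains at most $4C_0$ such points.  Summing over $x$ gives (ii).

    Regarding (iii), let $e_0 := \|v_0 - v^*\|$ and $m := \lfloor k/C
    \rfloor$.  By Lemma~\ref{l:how},
    \begin{equation*}
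        \|Rv_i\| \leq \|v_i - v_{i+1}\| \leq e_0
        \qquad \text{for all } i.
    \end{equation*}
    By (ii), at most $mC \leq k$ steps are longer than $2^{-m} e_0$.  Hence
    one of the first $k+1$ steps is not.
\end{proof}

\begin{remark}\label{r:sharp}
    Example~\ref{eg:const} shows that, for $\fF(n,D)$ with $D \geq 4n$, part
    (i) requires $C \geq D^n/2$.  Examples~\ref{eg:conc}--\ref{eg:dim} show
    that geometric convergence can fail without concavity, in any o-minimal
    structure that is not polynomially bounded, and in infinite dimensions.
\end{remark}

\begin{remark}\label{r:local}
    For a single ADP, part (i) needs $T$ to be definable only on a
    neighborhood of $v^*$ in $V$.  Indeed, we can add to the definition of
    $Z_x(\delta)$ the requirement that $v$ and $w$ lie in this neighborhood.
    The proof of Proposition~\ref{p:sard} is unaffected.  The implication
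    \eqref{eq:slow} remains true for large $k$, because the barriers used
    there can be taken arbitrarily close to the interval $[v_k, 2v_k -
    v_{k+1}]$.  In particular, (i) holds whenever $T$ agrees near $v^*$ with a
    map that is analytic at $v^*$, however degenerate the derivative of $R$
    may be.
\end{remark}

\begin{remark}\label{r:delay}
    The residual in (iii) cannot be replaced by the error.  Let $V = \RR_+$
    and $T_a v = a + a^2/2 + (1-a)v$ for $a \in (0,1]$, and add the policy
    operator $v \mapsto (1-\eta) v$ with $\eta > 0$ small.  Then $v^* = 0$,
    and the complexity of $T$ is bounded independently of $\eta$.  From $v_0 =
    2$, however, HPI produces $v_k = 1 + 2^{-k}$ for as long as $4^{-k} >
    4\eta$.
\end{remark}

\subsection{Global Error Bounds}

In view of Remark~\ref{r:delay}, a bound on the error that holds from the
first step must involve the size of the coefficients in some way.  Our first
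such bound uses their length in bits.

\begin{theorem}\label{t:bits}
    Consider an ADP in $\fF(n,D)$ such that $T$ is continuous and the
    polynomials describing it have integer coefficients of at most $L$ bits.
    If $(v_k)$ is a Howard sequence with $\|v_0\| \leq 2^L$, then, for every
    $j \in \NN$,
    \begin{equation*}
        \|v_k - v^*\| \leq 2^{-j}
        \qquad \text{whenever} \quad k \geq D^{O(n)} (L + j).
    \end{equation*}
\end{theorem}

\begin{proof}
    Fix $x \in \Xsf$ and consider the sets
    \begin{align*}
        S_1 & := \setntn{(t, \rho)}{t = v(x) \text{ for some } v \in V
            \text{ with } \|v\| \leq 2^L \text{ and } \|Rv\| \leq \rho},
        \\
        S_2 & := \setntn{t}{t \leq z(x) + 2^{-j}
            \text{ for some } z \in V \text{ with } Tz = z}.
    \end{align*}
    Let $I_x$ be the set of $\rho > 0$ such that $(t,\rho) \in S_1$ implies $t
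    \in S_2$.  Since $T$ is continuous, every limit point of a bounded
    sequence in $V$ with vanishing residuals is a fixed point.  Hence $I_x$ is
    a nonempty interval with left endpoint zero.

    Apply (S) first to $S_1$ and $S_2$, and then to the definition of $I_x$.
    This shows that $I_x$ is described by polynomials with integer
    coefficients of at most $M := D^{O(n)}(L+j)$ bits.  If $I_x$ is bounded,
    then its right endpoint is a positive root of a nonzero polynomial of this
    kind, and so exceeds $\rho := 2^{-M-1}$ by Cauchy's bound.  Thus $\rho \in
    I_x$ for every $x$.

    By Theorem~\ref{t:main}(iii), we have $\|Rv_i\| \leq \rho$ for some $i
    \leq C(L + M + 1)$.  Every fixed point of $T$ lies below $v^*$, so $v_i
    \leq v^* + 2^{-j}\1$.  All later iterates lie between $v^*$ and $v_i$.
\end{proof}

The second bound applies when one-period costs are strictly positive.  We say
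that a Howard sequence has \emph{cost ratio at most $h$}, where $h \geq 2$, if
there is a $\gamma > 0$ with
\begin{equation*}
    T0 \geq \gamma \1
    \qquad \text{and} \qquad
    v_0 \leq h \gamma \1.
\end{equation*}
Thus $h$ compares the initial lifetime cost with the smallest one-period cost.
It plays the role of an effective horizon, but it puts no uniform bound on the
termination times of other policies.

\begin{theorem}\label{t:pos}
    Fix a tame family and let $C$ be as in Theorem~\ref{t:main}.  There is a
    constant $C'$, depending only on the family, such that every Howard
    sequence with cost ratio at most $h$ satisfies
    \begin{enumerate}
        \item $\|v_k - v^*\| \leq h \, 2^{-\lfloor k/C \rfloor} \|v_0 -
            v^*\|$ for all $k$, and
        \item $\|v_k - v^*\| \leq \epsilon \|v_0 - v^*\|$ whenever $0 <
            \epsilon \leq 1/4$ and
            \begin{equation*}
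                k \geq C' \left( \log h + \log\log \frac1\epsilon \right).
            \end{equation*}
    \end{enumerate}
\end{theorem}

\begin{proof}
    Let $e_k := \|v_k - v^*\|$.  By \eqref{eq:sub},
    \begin{equation}\label{eq:shrink}
        R((1-\lambda) y) \leq Ry - \lambda \gamma \1
        \qquad (y \in V_D, \; 0 \leq \lambda \leq 1).
    \end{equation}
    Put $\lambda := \|Rv_k\|/\gamma$.  If $\lambda \leq 1$, then
    \eqref{eq:shrink} shows that $(1-\lambda) v_k$ has nonpositive residual,
    so $(1-\lambda) v_k \leq v^*$.  This inequality is trivial if $\lambda >
    1$.  Hence $e_k \leq \lambda h \gamma$, and so
    \begin{equation}\label{eq:err}
        e_k / h \leq \|Rv_k\| \leq \|v_k - v_{k+1}\| \leq e_k.
    \end{equation}
    Since $(e_k)$ is decreasing, (i) follows from Theorem~\ref{t:main}(iii).

    For (ii), we show that there are few scales at which a step can fail to
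    reduce the error by a given factor $\eta \in (0,1)$.  Let $E(\eta)$ be the
    set of $t > 0$ for which there is a $v \in V$ such that
    \begin{equation}\label{eq:E}
        \begin{gathered}
        v^* \leq Tv \leq v \leq h\gamma\1, \qquad \|v - v^*\| = t,
        \\
        \text{and no } u \in U(v) \text{ satisfies } 2v - u \leq v^* + \eta t \1.
        \end{gathered}
    \end{equation}
    By Lemmas~\ref{l:how} and~\ref{l:ext}, $e_{k+1} > \eta e_k$ implies $e_k
    \in E(\eta)$.

    To estimate $E(\eta)$ we treat all of its data as parameters.  That is, we
    allow any $v^* \in \RR^n_+$, $\gamma > 0$, $h \geq 2$ and $\eta \in
    (0,1)$, and any $T$ in the underlying definable family that is an order
    preserving, concave self-map on a set of the form \eqref{eq:V} with $T0
    \geq \gamma\1$.  These conditions are first-order, so the sets $E(\eta)$
    form a definable family.  Using (O2), choose a point $y_t$ satisfying
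    \eqref{eq:E} for each $t \in E(\eta)$, definably in $t$ and the
    parameters.  The function
    \begin{equation*}
        g(t) := (y_t - v^*, \, Ry_t)/t
    \end{equation*}
    takes values in $[0,1]^{2n}$.  By (O1), its total variation is at most a
    constant $M$ that depends only on the family.

    We claim that $\|g(2t) - g(t)\| > \theta := \eta/(4h)$ whenever $t$ and
    $2t$ both lie in $E(\eta)$.  Suppose not, and write $v := y_t$ and $y :=
    y_{2t}$.  Then
    \begin{equation*}
        \|y - (2v - v^*)\| \leq 2\theta t
        \qquad \text{and} \qquad
        \|Ry - 2Rv\| \leq 2\theta t.
    \end{equation*}
    Let $\lambda := 2\theta t/\gamma$, which is less than one because $t \leq
    h\gamma$, and let $u := (1-\lambda) y$.  By \eqref{eq:shrink}, $Ru \leq
    2Rv$.  Since $\gamma\1 \leq T0 \leq y \leq h\gamma\1$, we also have
    \begin{equation*}
        u \leq y - 2\theta t \1 \leq 2v
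        \qquad \text{and} \qquad
        2v - u \leq v^* + 2\theta t (1+h) \1 \leq v^* + \eta t \1.
    \end{equation*}
    This contradicts \eqref{eq:E} and proves the claim.

    It follows that every interval $[a,a'] \subset E(\eta)$ satisfies
    $\log(a'/a) \leq 1 + 4Mh/\eta$.  For $z \geq 2$, let $F(z) \geq 1$ be the
    least bound on $a'/a$ over all such intervals and all parameters with
    $h/\eta \leq z$.  We have just seen that $F$ is finite.  It is also
    nondecreasing and definable, so polynomial boundedness gives an $N \in
    \NN$ with $F(z) \leq z^N$ for all $z \geq 2$.  Increasing $N$ and using
    (O1), we conclude that $E(\eta)$ is covered by $N$ closed intervals, each
    with ratio of endpoints at most $(h/\eta)^N$.

    Now return to the Howard sequence and let $\eta_j := h^{-2^j}$ for $j \geq
    0$.  We classify the indices $k$ with $e_k > 0$ by the ratio $q_k :=
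    e_{k+1}/e_k$.
    \begin{itemize}
        \item If $q_k > \eta_0$, then $e_k$ lies in one of $N$ intervals of
            ratio at most $h^{2N}$.  By \eqref{eq:err}, $\|v_k - v_{k+1}\|$
            lies in one of $N$ intervals of ratio at most $h^{2N+1}$.  By
            Theorem~\ref{t:main}(ii), there are at most $CN \lceil (2N+1) \log
            h \rceil$ such indices.
        \item If $\eta_{j+1} < q_k \leq \eta_j$, then $e_k$ lies in one of $N$
            intervals of ratio at most $(h/\eta_{j+1})^N \leq \eta_j^{-3N}$.
            Each such step multiplies the error by at most $\eta_j$, so there
            are at most $N(3N+1)$ such indices for each $j$.
    \end{itemize}
    Let $J := \lceil \log\log(1/\epsilon) \rceil$, so that $\eta_J \leq
    \epsilon$.  Every $k$ with $e_{k+1} > \epsilon e_0$ has $q_k > \eta_J$.
    It therefore belongs to the first class, or to the second with $j < J$.
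    Adding the counts proves (ii).
\end{proof}

\section{Applications}\label{s:a}

We now apply the results to optimal stopping, to Markov decision processes
with little discounting, and to positive polynomial systems.

\subsection{No-Discount Optimal Stopping}\label{ss:stop}

Consider the undiscounted stopping problem of \cite{peng2026} in the case
where the state consists of a regime and an exit cost.  The regime moves on
$\Xsf$ according to an irreducible stochastic matrix $P$.  In regime $x$, an
exit cost $e \geq 0$ is drawn from a distribution function $F_x$.  The
controller either pays $e$ and stops, or pays $c(x) \geq 0$ and continues.  We
assume that, for each $x$, the set $\RR_+$ splits into at most $m$ intervals
on which $F_x$ is a polynomial of degree at most $m$.

A policy is a Borel map $\sigma \colon \Xsf \times \RR_+ \to [0,1]$ giving the
probability of stopping.  Let $\Sigma$ be the set of policies that stop with
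positive probability in at least one regime.  Although the state space is
infinite, the cost of continuing depends only on the regime.  We can therefore
take $V = \RR^n_+$ and
\begin{equation*}
    (T_\sigma v)(x) = c(x) + \sum_{y} P(x,y)
    \int \big[ \sigma(y,e) e + (1 - \sigma(y,e)) v(y) \big] F_y(\diff e).
\end{equation*}
The \emph{threshold policy} for $v$ stops in regime $y$ when $e \leq v(y)$.

\begin{proposition}\label{p:stop}
    Starting from the lifetime cost of any policy in $\Sigma$, threshold
    policies generate a Howard sequence.  The conclusions of
    Theorem~\ref{t:main} hold for this sequence with a constant that depends
    only on $n$ and $m$.  If $\min c > 0$, then the same is true of
    Theorem~\ref{t:pos}, with $h = \max\{2, \|v_0\|/\min c\}$.
\end{proposition}

\begin{proof}
    Each $T_\sigma$ is affine.  Its linear part is nonnegative, dominated by
    the irreducible matrix $P$, and different from $P$, so its spectral radius
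    is less than one.  Hence the ADP is concave and globally stable.  Any
    policy becomes a member of $\Sigma$ when it is mixed with an arbitrarily
    small probability of stopping, so
    \begin{equation*}
        (Tv)(x) = c(x) + \sum_y P(x,y) \int \min\{e, v(y)\} F_y(\diff e).
    \end{equation*}
    The integral equals $\int_0^{v(y)} (1 - F_y(e)) \diff e$, which is
    piecewise polynomial in $v(y)$.  Thus the complexity of $T$ is bounded in
    terms of $n$ and $m$.  Also, $T0 = c$.

    It remains to check that, for $\tau \in \Sigma$, the threshold policy for
    $v := v_\tau$ lies in $\Sigma$, in which case it is $v$-greedy.  If it
    does not, then $e > v(y)$ holds $F_y$-almost surely for every $y$.  Hence
    $v = T_\tau v = c + Pw$ for some $w \geq v$ with $w \neq v$.  Applying the
    strictly positive stationary distribution $\pi$ of $P$ gives $\pi v \geq
    \pi w > \pi v$, which is impossible.
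\end{proof}

\cite{peng2026} assume that the region where $e \leq c$ is reached with
probability one.  Proposition~\ref{p:stop} does not need this, as the next
example illustrates.

\begin{example}\label{eg:moser}
    Let $n = 1$ and $c = 0$, and let $e$ be uniform on $[0,1]$, as in
    \cite{moser1956}.  Then $Tv = v - v^2/2$ on $[0,1]$ and $v^* = 0$.  No
    policy in $\Sigma$ is optimal.  The iterates of VFI satisfy $T^k 1 \sim
    2/k$.  Those of OPI with $l$ evaluation steps per update are at least
    $T^{lk} 1$, because $T_\sigma \geq T$.  In contrast, the threshold policy
    for $v \in (0,1]$ has lifetime cost $v/2$, so HPI gives $v_k = 2^{-k}$.
\end{example}

\subsection{Discount Factors Close to One}

Consider a Markov decision process on $\Xsf$ with nonempty compact action sets
$\Gamma(x) \subset \RR^m$, costs $c(x,a)$, transition probabilities
$P(x,a,y)$, and discount factor $\beta \in (0,1)$.  Its policy operators are
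\begin{equation*}
    (T_\sigma v)(x)
    = c(x, \sigma(x)) + \beta \sum_y P(x, \sigma(x), y) v(y).
\end{equation*}
Suppose that the functions $c(x, \cdot)$ and $P(x, \cdot, y)$ are continuous,
and that these functions and the sets $\Gamma(x)$ have complexity at most $D$.

\begin{proposition}\label{p:mdp}
    There is a constant $C'$, depending only on $n$, $m$ and $D$, such that
    HPI from any initial policy satisfies $\|v_k - v^*\| \leq \epsilon \|v_0 -
    v^*\|$ whenever $0 < \epsilon \leq 1/4$ and
    \begin{equation*}
        k \geq C' \left( \log \frac{2}{1-\beta} + \log\log \frac1\epsilon \right).
    \end{equation*}
    The conclusions of Theorem~\ref{t:main} also hold, with a constant that
    depends only on $n$, $m$ and $D$.
\end{proposition}

\begin{proof}
    An increasing affine transformation of costs leaves the policies chosen by
    HPI unchanged, and multiplies all errors and residuals by the same
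    constant.  So we can assume that $1 \leq c \leq 2$ and take $V = \RR^n_+$.
    The ADP is globally stable and concave and, by (S), the complexity of $T$
    is bounded in terms of $n$, $m$ and $D$.  Since $T0 \geq \1$ and $\|v_0\|
    \leq 2/(1-\beta)$, Theorems~\ref{t:main} and~\ref{t:pos} apply with $h =
    2/(1-\beta)$.
\end{proof}

Both terms in the bound are needed, even for one fixed model.

\begin{example}
    Take two states, one of which is absorbing and costless.  At the other,
    action $a \in [0,1]$ costs $a^2/2$ and leads to absorption with
    probability $a$.  Let $v$ denote the value at this state, so that $v^* =
    0$, and start from $a = 1$, so that $v_0 = 1/2$.  The $v_k$-greedy action
    is $\beta v_k$.  With $\kappa := 2(1-\beta)/\beta^2$, we get $v_{k+1} =
    v_k^2/(2v_k + \kappa)$.  The ratio $v_k/(v_k + \kappa)$ is therefore
    squared at each step, and
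    \begin{equation*}
        v_k \geq \kappa (1 + 2\kappa)^{-2^k} \geq \kappa \exp(-\kappa 2^{k+1}).
    \end{equation*}
    If $\beta \geq 1/2$ and $\epsilon \leq (1-\beta)^2$, then $\kappa \geq
    \sqrt\epsilon$ and $\kappa \leq 8(1-\beta)$.  In this range, $v_k \leq
    \epsilon$ requires
    \begin{equation*}
        k \geq \log \frac{1}{1-\beta} + \log\log \frac1\epsilon - O(1).
    \end{equation*}
\end{example}

\subsection{Positive Polynomial Systems}

The proof of Theorem~\ref{t:main} uses the policy operators only to know that
$T$ is an order preserving, concave self-map on $V$, that the sequence
$(v_k)$ satisfies the conclusions of Lemma~\ref{l:how}, and that
\begin{equation}\label{eq:ext}
    v_{k+1} \leq 2v_k - u \qquad \text{for all } u \in U(v_k).
\end{equation}
It therefore applies to other algorithms with these properties.

Let $f \colon \RR^n_+ \to \RR^n_+$ be a polynomial map of degree $d \geq 2$
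with nonnegative coefficients, and suppose that it has a strictly positive
least fixed point $\mu$.  Extinction probabilities of branching processes
solve equations of this kind.  Newton's method sets $z_0 = 0$ and
\begin{equation*}
    z_{k+1} = z_k + (I - f'(z_k))^{-1} (f(z_k) - z_k).
\end{equation*}
By Theorem~4.1 of \cite{esparza2010}, the inverses exist and are nonnegative,
$z_k \leq f(z_k) \leq z_{k+1} \leq \mu$, and $z_k \to \mu$.

\begin{proposition}\label{p:newton}
    The conclusions of Theorem~\ref{t:main} hold for $v_k := \mu - z_k$, with
    $Tv := \mu - f(\mu - v)$, $v^* = 0$ and $C = (nd)^{O(n)}$.
\end{proposition}

\begin{proof}
    The map $f$ is order preserving and convex along ordered segments.  Hence
    $T$ is an order preserving, concave self-map on $V = [0,\mu]$.  Its
    complexity is at most $\max\{3n, d\}$.  Only \eqref{eq:ext} needs to be
    checked and, as in Lemma~\ref{l:ext}, we can assume that $u \geq v_k$.
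    Convexity of $f$ along the segment from $\mu - u$ to $z_k$ gives
    \begin{equation*}
        (I - f'(z_k))(u - v_k) \leq Ru - Rv_k \leq Rv_k = f(z_k) - z_k.
    \end{equation*}
    Multiplying by the nonnegative inverse yields $u - v_k \leq v_k -
    v_{k+1}$.
\end{proof}

Part (i) recovers the linear convergence proved by \cite{esparza2010}, whose
constant $n2^n$ for quadratic systems is smaller than ours.  Parts (ii) and
(iii) add bounds that hold from the first step and do not involve the
coefficients of $f$.

\section{Conclusion}\label{s:con}

For finite-dimensional, globally stable and concave dynamic programs with a
semialgebraic Bellman operator, HPI does not owe its geometric convergence to
contractivity.  Its asymptotic rate is controlled by the algebraic complexity
of the model, and discounting or positive costs affect only the initial delay
and the onset of superlinear convergence.  We leave three questions open.  The
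first is whether the results hold for other partial orders, such as the
Loewner order of linear-quadratic control, where our coordinatewise doubling
argument is unavailable.  The second is which smoothing conditions on
transition kernels restore geometric convergence on general state spaces.  The
third is to find natural classes of models for which the constant in
Theorem~\ref{t:main} is polynomial in the number of states.

\section{Appendix}

The first part of this appendix shows that the hypotheses and the constant in
Theorem~\ref{t:main} cannot be substantially improved.  The other two parts
prove the lemmas used in Proposition~\ref{p:sard}.

\subsection{Sharpness}

\begin{example}[Concavity]\label{eg:conc}
    Let $V = [0,1]$ and $T_a v = (1 - a/2) \max\{a, v\}$ for $a \in (0,1]$.
    Each $T_a$ is an order preserving contraction with fixed point $a -
    a^2/2$.  For $v > 0$ the only greedy policy is $a = v$, so $Tv = v -
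    v^2/2$, exactly as in Example~\ref{eg:moser}.  Now, however, HPI coincides
    with VFI, and $v_k \sim 2/k$ when $v_0 = 1$.  Concavity of $T$ alone is
    therefore not enough.
\end{example}

\begin{example}[Polynomial boundedness]\label{eg:exp}
    Let $r(a) := \exp(-1/a)$, which is strictly convex on $(0,1/2]$ with $0 <
    r' < 1$.  Let $V = \RR_+$ and
    \begin{equation*}
        T_a v = v - r(a) - r'(a)(v - a) \qquad (0 < a \leq 1/2).
    \end{equation*}
    Each $T_a$ is affine, with positive intercept and slope in $(0,1)$, and
    its fixed point is $a - a^2$.  For $v \in (0,1/2]$ the only greedy policy
    is $a = v$.  From $v_0 = 1/2$ we get $v_{k+1} = v_k - v_k^2$, so $v_k \sim
    1/k$.  An o-minimal structure that is not polynomially bounded defines the
    exponential function \citep{miller1994b}, and hence this Bellman operator.
    So Theorem~\ref{t:main} is valid in an o-minimal structure if and only if
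    the structure is polynomially bounded.
\end{example}

In both examples, adding the policy operator $v \mapsto (v + Tv)/2$ makes the
ADP regular, and changes neither $T$ nor the Howard sequence.

\begin{example}[Finite dimension]\label{eg:dim}
    We modify the countdown example of \cite{peng2026}.  Consider undiscounted
    stopping on $\{0, 1, 2, \ldots\} \cup \{\ast\}$ with zero flow cost.  State
    $0$ is absorbing and has exit cost $0$.  State $j \geq 1$ has exit cost $1$
    and moves to $j-1$.  State $\ast$ has exit cost $2$ and moves to $j$ with
    probability $p_j$.  All policies stop at $0$, so the policy operators are
    affine and globally stable under pointwise convergence.  Start HPI from
    the policy that always stops, and stop when indifferent.  After $k \geq 1$
    steps, the policy continues exactly at $1, \ldots, k$ and $\ast$.  The
    error at $\ast$ is $\sum_{j > k} p_j$, which can tend to zero arbitrarily
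    slowly.
\end{example}

The last example uses a chain of singular equations, an idea taken from
\cite{esparza2010}.

\begin{example}[The constant]\label{eg:const}
    Let $D \geq 4n$ be an integer and let $V = \RR^n_+$.  With the convention
    $v(0) := 0$, set
    \begin{equation*}
        (T_a v)(x) = (1 - a_x^{D-1}) \, v(x) + \frac{D-1}{D} \, a_x^D
        + \frac{v(x-1)}{D}
        \qquad (a \in (0,1]^n).
    \end{equation*}
    These operators are affine, with nonnegative triangular linear parts of
    spectral radius less than one.  The Bellman operator is $(Tv)(x) =
    \psi(v(x) \wedge 1) + v(x-1)/D$, where $\psi(t) := t - t^D/D$.  Its graph
    is described by $4n$ polynomials, so the ADP is in $\fF(n,D)$.

    Start from $v_0 = \1 \in V_D$.  The iterates stay in $(0,1]^n$, where $a =
    v_k$ is greedy.  Their limit $v^*$ is a fixed point of $T$ in $[0,1]^n$,
    and hence is zero.  Direct calculation gives $v_k(1) = (1 - 1/D)^k$, while
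    $v_k \in V_D$ gives $v_k(x)^D \geq v_k(x-1)$.  Therefore
    \begin{equation*}
        v_k(n) \geq (1 - 1/D)^{k/D^{n-1}} \geq (1 - 2D^{-n})^k,
    \end{equation*}
    and Theorem~\ref{t:main}(i) can hold only if $C \geq D^n/2$.
\end{example}

\subsection{A Growth Bound}

The next lemma limits how long a definable function can keep doubling.  The
set $G(f,\delta)$ is defined in \eqref{eq:G}.

\begin{lemma}\label{l:growth}
    For each definable family of real functions of one variable, there is an
    $N$ such that $|G(f,\delta)| \leq N\delta$ for every member $f$ and every
    $\delta > 0$.  For functions of complexity at most $D$, we can take $N =
    D^{O(1)}$.
\end{lemma}

\begin{proof}
    The number of components of $G(f,\delta)$ is bounded by (O1).  In the
    semialgebraic case it is $D^{O(1)}$ by (S).  So we need only bound the
    length of an interval contained in $G(f,\delta)$.  The functions $s
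    \mapsto f(a + \delta s)$ again form a definable family, and this
    substitution does not raise complexity.  It therefore suffices to bound
    the numbers $t$ for which $[0,t] \subset G(f,1)$.

    Suppose that these numbers are unbounded over a definable family.  By
    (O2), we can choose members $f_t$ with $[0,t] \subset G(f_t, 1)$,
    definably in $t > 0$.  Then $f_t(s) > 0$ whenever $1 \leq s \leq t$.
    Apply (O3) to $g(s,t) := f_t(s)$ for $s \geq 1$, extended by zero to $t <
    s$.  For each of the finitely many exponents $a_i$, the set of $s$ at
    which $f_t(s)/t^{a_i}$ has a limit in $(0,\infty)$ is definable.  One of
    these sets contains a half-line $[s_0, \infty)$.  On this half-line,
    $\ell(s) := \lim_{t \to \infty} f_t(s)/t^{a_i}$ is positive and definable,
    and it satisfies $\ell(s+1) \geq 2\ell(s)$.  This contradicts polynomial
    boundedness.

    Now let $f$ have complexity at most $D$, and let $[0,t] \subset G(f,1)$
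    with $t \in \NN$.  The graph of $f$ has empty interior, so at each of its
    points one of the nonzero describing polynomials vanishes.  Their product
    has degree at most $m := D^2$.  Expanding it in the second variable gives
    \begin{equation}\label{eq:alg}
        \sum_{i \in I} p_i(s) f(s)^i = 0,
    \end{equation}
    where $I \subset \{0, \ldots, m\}$ is nonempty and the $p_i$ are nonzero
    polynomials of degree at most $m$.

    Call $j \in \{1, \ldots, t\}$ \emph{good} if its distance from every
    complex root of every $p_i$ is at least $5m$.  There are $O(m^2)$ roots.
    Hence all but $O(m^3)$ of these integers are good, and the good ones form
    $O(m^2)$ runs of consecutive integers.  For good $j$, factoring $p_i$
    gives
    \begin{equation*}
        \frac45 \leq \left(1 - \frac{1}{5m}\right)^m
        \leq \frac{|p_i(j+1)|}{|p_i(j)|}
        \leq \left(1 + \frac{1}{5m}\right)^m \leq \frac54.
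    \end{equation*}
    Since $f(j+1) > 2f(j) > 0$, it follows that, for $i > i'$ in $I$, the
    ratio
    \begin{equation*}
        \rho_{i,i'}(j) := \frac{|p_i(j)| f(j)^i}{|p_{i'}(j)| f(j)^{i'}}
    \end{equation*}
    grows by a factor of at least $32/25$ at each step of a run.  So it lies
    in $[1/m, m]$ at only $O(\log m)$ points of the run.  On the other hand,
    at a good $j$ the terms of \eqref{eq:alg} are nonzero and sum to zero.
    The largest in absolute value is then at most $m$ times the second
    largest, so some $\rho_{i,i'}(j)$ lies in $[1/m, m]$.  Each run therefore
    has length $O(m^2 \log m)$, and $t = O(m^4 \log m)$.
\end{proof}

\subsection{A Selection Lemma}

Choosing the coordinates of a point one at a time would lead to a doubly
exponential bound.  We avoid this by recovering each coordinate as a
derivative of a support function.

\begin{lemma}\label{l:select}
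    Let $K \subset \RR^m$ be compact with complexity at most $D$, let $\pi$ be
    one of the coordinate maps, and let $A := \pi(K)$.  There are functions
    $f_1, \ldots, f_m$ on $A$, each of complexity $D^{O(m)}$, such that
    $(f_1(s), \ldots, f_m(s))$ lies in $K \cap \pi^{-1}(s)$ for almost every
    $s \in A$.
\end{lemma}

\begin{proof}
    For $s \in A$ and $c \in \RR^m$, let
    \begin{equation*}
        \psi(s,c) := \min \setntn{c \cdot y}{y \in K, \; \pi(y) = s}.
    \end{equation*}
    For each $s$, the function $\psi(s, \cdot)$ is finite and concave, and
    hence differentiable almost everywhere.  Every minimizer is a
    supergradient, so the gradient, where it exists, lies in $K \cap
    \pi^{-1}(s)$.  By Fubini's theorem, we can fix $c$ such that $\psi(s,
    \cdot)$ is differentiable at $c$ for almost every $s \in A$.

    Let $\mathbf e_i$ be the $i$-th unit vector, and let $f_i(s)$ be the right
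    derivative of $t \mapsto \psi(s, c + t\mathbf e_i)$ at zero.  It remains
    to bound the complexity of $f_i$.  The set
    \begin{equation*}
        \setntn{(s,t,z) \in \RR^3}
        {(c + t\mathbf e_i) \cdot y \leq z
        \text{ for some } y \in K \text{ with } \pi(y) = s}
    \end{equation*}
    has complexity $D^{O(m)}$ by (S).  It is the epigraph of $(s,t) \mapsto
    \psi(s, c + t\mathbf e_i)$, so the graph of $f_i$ is obtained from it by a
    first-order formula of bounded length.  A further application of (S)
    completes the proof.
\end{proof}

\end{document}
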